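\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\cR{\mathcal{R}}
\def\cM{\mathcal{M}}
\def\cA{\mathcal{A}}
\def\cU{\mathcal{U}}
\def\cS{\mathcal{S}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\cH{\mathcal{H}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}

\title{Stochastic gradient descent aligns the layers of\\ deep linear networks on nonseparable data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable data, gradient descent aligns the layers of a deep linear network because the weights
diverge. When the risk has a finite minimizer this mechanism is absent, and gradient flow almost
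never aligns an overparameterized network. This paper proves that stochastic gradient descent (SGD)
aligns it anyway, exactly and at bounded weights. The result holds for any depth and any number of
outputs, also when the linear layers sit inside a smooth nonlinear model. It requires the covariance
of the gradient noise to be close to a multiple of the Hessian, as it is for well-specified models.
For small step sizes $\eta_t$, with high probability:
(i) the misalignment at time $t$ is $\exp(-\Theta(\sum_{i<t}\eta_i^2))$, for all time under
polynomially decaying steps and for exponentially long under a constant step;
(ii) the layers therefore align if and only if $\sum_t\eta_t^2=\infty$;
(iii) for a well-specified model, every hidden representation then converges, up to rotation, to a
limit that depends on neither the initialization nor the widths.
The condition on the noise cannot be removed. On an explicit set of six data points, SGD minimizes
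the risk, yet the layers do not align and the weights never converge.
\end{abstract}

\section{Introduction}

A deep network can represent one function in many ways, and a basic question about training is
which representation it selects. For deep linear networks on separable data, \citet{jt19} showed
that gradient descent selects an \emph{aligned} one, in which each layer writes only to the
direction that the next layer reads. Their argument needs the weights to tend to infinity, so that
the initialization becomes negligible. They asked what happens on nonseparable data, in nonlinear
networks, and at what rates under practical step sizes.

On nonseparable data the weights stay bounded, and gradient flow remembers its initialization
forever. This paper shows that sampling noise takes over the role of divergence. Let
$s_t=\sum_{i<t}\eta_i^2$, and let $\mu(W)$ be the squared norm of the weights that send signal to
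directions which later layers ignore. For the discrete SGD iterates, with no weight decay or other
regularizer, we prove the following.
\begin{itemize}
\item If the noise covariance is close to a multiple of the Hessian, then
$\mu(W(t))=e^{-\Theta(s_t)}$. There is no noise floor: under a constant step size the predictor
keeps fluctuating while the misalignment decays geometrically. For $\eta_t\propto t^{-a}$, the
layers align exactly when $a\le1/2$.
\item If the noise covariance equals a multiple of the Hessian, the Gram matrix of every hidden
layer converges to a limit determined by the data and the depth.
\item For general noise, alignment can fail, already with two layers, two inputs and one output.
\end{itemize}

The second statement is a counterpart of the minimum norm property on separable data. The limit
minimizes the trace of the Hessian of the risk among all factorizations of the optimal predictor.
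The third statement shows that for general noise SGD need not minimize this trace, nor the variance
of its gradient. The constants in our bounds are not explicit and depend on the initialization.

Sections~\ref{sec:related} and~\ref{sec:notation} cover earlier work and the setting.
Section~\ref{sec:flow} analyzes a deterministic flow that describes the average effect of the
noise, and Section~\ref{sec:sgd} contains the theorems on SGD. Open problems are in
Section~\ref{sec:future}.

\subsection{Related work}\label{sec:related}

Alignment through divergence was developed further by \citet{jt20}, and by \citet{lj22} for linear
layers inside nonlinear networks. \citet{rad20} determine when an aligned initialization stays
aligned under the square loss. Like these works, we use the conservation laws of \citet{ach18} and
\citet{dhl18}. Convergence of training for linear networks is studied by \citet{bah22} for gradient
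flow and by \citet{ngu26} for SGD.

\citet{blanc20} and \citet{dml21} show that label noise penalizes the trace of the Hessian.
Building on \citet{katz91}, \citet{lwa22} identify the limit of SGD along a manifold of minimizers
as $\eta\to0$, over $O(\eta^{-2})$ steps. They also design a noise that makes this limit rotate.
We borrow their projection onto the manifold, and Lemma~\ref{lem:drift} is a form of their drift
formula. A limit theorem on this time scale gives neither infinite-time behavior nor decay below
the size of the fluctuations. \citet{gat23} characterize the minimizers of the Hessian trace in
deep matrix factorization.

The limit in the second statement above was predicted by the theory of noise equilibria and the
entropic loss \citep{ziyin24b,zxc25,zc25}, and is observed in experiments \citep{arditi26}. Those
works describe the stationary points of an approximate dynamics or the minimizers of a surrogate
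objective. Here we prove that SGD reaches them, and give an example in which it does not.

Closest on the dynamical side, \citet{vsf24} show that in a diffusion model of a two-layer linear
network a determinant decays, so that at least one singular value vanishes. Label noise in linear
networks is also analyzed by \citet{zhang26} and in \citet{label26}. \citet{chen23} and
\citet{ziyin24a} observe that symmetries create invariant sets which noise can make locally
attracting; our use of a reflection follows this idea. To our knowledge, no earlier result proves
alignment for discrete SGD at arbitrary depth from an unaligned start, or determines its rate.

\subsection{Notation, setting, and assumptions}\label{sec:notation}

Fix $L\ge2$ and weight matrices $W_k\in\R^{d_k\times d_{k-1}}$, where $d_L=K$ and all $d_k\ge K$.
The model may have a vector $\theta$ of further trained parameters, which is absent for a plain
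linear network. Write
\[
W=(W_L,\ldots,W_1,\theta),\qquad P=W_L\cdots W_1,\qquad p(W)=(P,\theta).
\]
The loss on a sample $\zeta$ is $f(p;\zeta)$. Put $F=\Ex f(\cdot;\zeta)$ and $\cR(W)=F(p(W))$. The
law of $\zeta$ may be a population or the uniform law on a data set, and $\zeta$ may be a minibatch.
All norms are Euclidean (Frobenius).

\begin{assumption}\label{ass:loss}
The function $f(\cdot;\zeta)$ is $C^\infty$, and each of its derivatives is bounded on compact sets
uniformly in $\zeta$. The function $F$ has a local minimizer $p^*=(P^*,\theta^*)$ with
$H:=\nabla^2F(p^*)\succ0$ and $\operatorname{rank}P^*=K$.
\end{assumption}

This covers least squares and logistic regression on bounded data with a unique minimizer of full
rank. Convexity is not required, so the linear layers may be part of a locally identifiable
nonlinear network. Let $\cR^*=F(p^*)$ and $\cM=\{W:p(W)=p^*\}$.

\begin{assumption}\label{ass:init}
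Gradient flow on $\cR$ from $W(0)$ converges to a point $z_\infty\in\cM$.
\end{assumption}

For convex $F$ it suffices that $\cR(W(0))$ is below the infimum of $F$ over
$\operatorname{rank}P<K$. For convex $F$, $K=1$ and no $\theta$, the condition of \citet{jt19} also
suffices: $\nabla\cR(W(0))\ne0$ and $\cR(W(0))\le\cR(0)$. See Appendix~\ref{app:init}.

For a vector $g$ in the space of $p$, let $X_g(W)=Dp(W)^\top g$, the gradient of
$\langle g,p(W)\rangle$. With independent samples $\zeta_t$, SGD is
\[
W(t+1)=W(t)-\eta_tX_{g_t}(W(t)),\qquad g_t=\nabla f(p(W(t));\zeta_t).
\]
Let $\Sigma$ be the covariance of $\nabla f(p^*;\zeta)$.

To define alignment, put
\[
A_k=(W_L\cdots W_{k+1})^\top,\qquad B_k=W_k\cdots W_1,\qquad G_k=A_k^\top A_k,
\]
where empty products are identities. For $0<k<L$, let $\Pi_k$ be the orthogonal projection onto the
range of $A_k$. This is the part of hidden layer $k$ that reaches the output. Let $\Pi_0$ and
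$\Pi_L$ be identities. Since $W_k^\top A_k=A_{k-1}$, we have $\Pi_kW_k(I-\Pi_{k-1})=0$. Hence
$W_k=T_k+E_k+Z_k$, where
\[
T_k=\Pi_kW_k\Pi_{k-1},\qquad E_k=(I-\Pi_k)W_k\Pi_{k-1},\qquad Z_k=(I-\Pi_k)W_k(I-\Pi_{k-1}).
\]
The \emph{misalignment} is $\mu(W)=\|E\|^2=\sum_k\|E_k\|^2$, and $\cA$ is the set of $W$ with
$\operatorname{rank}P=K$ and $\mu(W)=0$.

On $\cA$, every representation $B_k$ with $k\ge1$ has rank $K$. The range of $\Pi_k$ is spanned
both by left singular vectors of $W_k$ and by right singular vectors of $W_{k+1}$. For $K=1$ this
is the relation $v_{k+1}=\pm u_k$ of \citet{jt19}, for the singular vectors that carry the signal.
An inner layer may keep a block $Z_k$, but no input reaches it and no gradient changes it.

\section{Results for the averaged flow}\label{sec:flow}

Gradient flow stops on $\cM$, whereas SGD continues to move along it. This section identifies and
solves the mean of that motion. Full proofs are in Appendix~\ref{app:flow}.

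\subsection{The drift}

Choose a closed ball around $p^*$ on which $F$ is strongly convex and $\operatorname{rank}P=K$.
Choose $\rho_0>0$ below the minimum of $F-\cR^*$ on its boundary. Let $\cU$ be the open set of $W$
with $p(W)$ in this ball and $\cR(W)<\cR^*+\rho_0$. On $\cU$ the matrix $\Theta=Dp\,Dp^\top$ is
positive definite, and gradient flow from $W$ converges to a point $\pi(W)\in\cM$
(Appendix~\ref{app:init}). The map $\pi$ is smooth by the following classical result.

\begin{fact}[\citealp{fen77,fal83}]\label{fact:limit}
Let $\mathcal Y$ be a smooth manifold of zeros of a $C^\infty$ vector field. Suppose that at each
point of $\mathcal Y$ the linearization has $\operatorname{codim}\mathcal Y$ eigenvalues with
negative real part. Then the points whose orbits converge to a point of $\mathcal Y$ form an open
neighborhood of $\mathcal Y$, and the limit is a $C^\infty$ function of the starting point.
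\end{fact}

Since $\pi$ is constant along gradient flow, one SGD step changes $\pi(W)$ by only $O(\eta_t^2)$ in
expectation. The next lemma computes the leading term. Here $e_i$ is the standard basis,
$\mathrm{Proj}$ is the orthogonal projection onto the tangent space of $\cM$, and gradients of
functions on $\cM$ are intrinsic. We write $b\psi$ for the derivative of $\psi$ along a vector
field $b$.

\begin{lemma}\label{lem:drift}
For $z\in\cM$ and any symmetric $\Sigma$, let $Y=H\Theta J$, where $J$ solves
$H\Theta J+J\Theta H=\Sigma$. Define
\[
b_\Sigma(z)=-\mathrm{Proj}\sum_{i,j}Y_{ij}\,DX_{e_i}X_{e_j}.
\]
Then every smooth $\psi:\cM\to\R$ satisfies, on $\cM$ and for all $g$,
\[
X_g(\psi\circ\pi)=0,\qquad
\frac12\sum_{i,j}\Sigma_{ij}D^2(\psi\circ\pi)[X_{e_i},X_{e_j}]=b_\Sigma\psi .
\]
Moreover $Y+Y^\top=\Sigma$, the matrix $Y$ is bounded on $\cM$, and $b_H=-\frac14\nabla\Phi$ for
$\Phi=\tr(H\Theta)=\tr\nabla^2\cR$.
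\end{lemma}

\subsection{Convergence to a canonical aligned network}

\begin{theorem}\label{thm:flow}
Under Assumption~\ref{ass:loss}, there are positive definite matrices $G_1^*,\ldots,G_{L-1}^*$,
depending only on $P^*$, $H$ and $L$, with the following property. From every point of $\cM$, the
solution of $\dot z=b_H(z)$ converges exponentially fast to a point of $\cA$ at which $G_k=G_k^*$
for all $k$.
\end{theorem}

For least squares with input second moment $\Sigma_x$, each $G_k^*$ is a multiple of
$(P^*\Sigma_xP^{*\top})^{1/2}$. The inner blocks $T_k$ then become multiples of isometries.

The function $\Phi$ is neither convex nor, for wide networks with $L\ge3$, coercive. The proof
rests on a splitting. The \emph{fiber} through $W$ is the affine space of all $W+E'$ with
$E'_k=(I-\Pi_k)E'_k\Pi_{k-1}$ for every $k$, and $\theta$ unchanged. Since $E_k'^\top A_k=0$, all of
$A_k$, $\Pi_k$, $T_k$, $Z_k$ and $p$ are constant on a fiber. Only $E$ varies.

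\begin{lemma}\label{lem:split}
On $\cM$, the function $\Psi:=\Phi-\min_\cM\Phi$ equals $\Gamma+Q$, where:
\begin{itemize}
\item $\Gamma\ge0$ is a function of $G=(G_1,\ldots,G_{L-1})$ with compact sublevel sets in the
positive definite cone. Its only critical point $G^*$ is a nondegenerate minimum with value $0$.
\item $Q$ is a positive definite quadratic form in $E$ on each fiber.
\item On $\{\Psi\le\ell\}$, we have $\|T\|\le C_\ell$ and $\|E\|\le C_\ell(1+\|Z\|)\sqrt Q$.
\end{itemize}
\end{lemma}

Shrinking $E$ decreases $Q$, and a change of basis in the hidden layers moves $G$. Together these
two motions give a gradient inequality that degrades only linearly in the size of the weights.

\begin{lemma}\label{lem:pl}
After enlarging $C_\ell$, we have $\sqrt\Psi\le C_\ell(1+\|z\|)\|\nabla\Psi\|$ on
$\{\Psi\le\ell\}$. Consequently, for $\alpha\ge0$, the function
\[
\psi_\alpha(z)=\ln(1+\|z\|^2)+12C_\ell\sqrt{\Psi(z)+\alpha}
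\]
satisfies $b_H\psi_\alpha<0$ wherever $\alpha\le\Psi\le\ell$ and $\Psi>0$.
\end{lemma}

Thus $\psi_0$ keeps the flow bounded, and the gradient inequality then forces convergence.

\section{Results for stochastic gradient descent}\label{sec:sgd}

We now return to the algorithm itself. Full proofs are in Appendix~\ref{app:sgd}.

\subsection{Alignment and its rate}

Two more assumptions are needed, each with a parameter that the theorem will supply.

\begin{assumption}\label{ass:noise}
For some $\sigma>0$, we have $\|\sigma^{-2}\Sigma-H\|\le\epsilon$.
\end{assumption}

This holds with $\epsilon=0$ for the negative log-likelihood of a well-specified model, by the
information equality. It holds for least squares on an arbitrary data set once enough bounded
isotropic label noise is added.

\begin{assumption}\label{ass:step}
The steps $\eta_t\ge0$ are deterministic and nonincreasing, and $\sum_t\exp(-c/\eta_t)\le c$.
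\end{assumption}

Terms with $\eta_t=0$ count as zero. The assumption allows $\eta_t=\eta_0(1+t)^{-a}$ for any $a>0$
and small $\eta_0$. It also allows a constant step $\eta$ for $ce^{c/\eta}$ iterations.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:loss} and~\ref{ass:init}, there is $\epsilon>0$, depending only on
$(z_\infty,H)$ and locally uniform in this pair, with the following property. Suppose
Assumption~\ref{ass:noise} holds, and let $\delta\in(0,1)$. Then there are $c,C>0$ such that, for
any steps satisfying Assumption~\ref{ass:step}, the following hold together with probability at
least $1-\delta$.
\begin{itemize}
\item For all $t$, we have $\|W(t)\|\le C$ and $\mu(W(t))\le Ce^{-cs_t}$.
\item For all $t$ with $\sum_{i<t}\eta_i\ge C$, we have $\cR(W(t))\le\cR^*+\delta$. If
$z_\infty\notin\cA$, then also $\mu(W(t))\ge ce^{-Cs_t}$ for these $t$.
\item If $s_t\to\infty$ and $\eta_t\ln t\to0$, then $p(W(t))\to p^*$. If in addition
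$\Sigma=\sigma^2H$, then for $0<k<L$,
\[
G_k(t)\to G_k^*,\qquad B_k(t)^\top B_k(t)\to P^{*\top}(G_k^*)^{-1}P^* .
\]
\end{itemize}
\end{theorem}

If some hidden width exceeds $K$, then $z_\infty\notin\cA$ for almost every initialization
satisfying Assumption~\ref{ass:init} (Lemma~\ref{lem:compare}). So neither gradient flow nor SGD
with small square-summable steps aligns the layers.

Because the noise condition is open, the theorem also applies to repeated passes over a finite
data set.

\begin{corollary}\label{cor:finite}
Let $x$ be bounded with $\Ex xx^\top\succ0$, and let $y\in\{\pm1\}$ follow the logistic model with
parameter $w^*\ne0$. Fix a one-output linear network $W(0)$ with population logistic risk below
$\ln2$. With probability tending to $1$ as $n\to\infty$, a sample of size $n$ is nonseparable, and
Theorem~\ref{thm:main} applies to SGD on its empirical risk.
\end{corollary}

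Two lemmas drive the proof. The first transfers any Lyapunov function of the averaged flow to SGD,
over time intervals of any length. Write $z_t=\pi(W(t))$ and $b=b_\Sigma$.

\begin{lemma}\label{lem:transfer}
Let $\cT\subset\cU$ and $\cS\subset\cM$ be compact, let $h>0$, and let $\psi$ be smooth on $\cM$
with $b\psi<0$ on $\cS$. There is $\kappa>0$ with the following property. Let the steps be
nonincreasing, and fix $t'$ with $\eta_{t'}\le\kappa$. Outside an event of probability
$2e^{-\kappa/\eta_{t'}}$, for every $t>t'$ such that $W(i)\in\cT$ for $t'\le i<t$:
\begin{enumerate}
\item[(a)] if $\cR(W(i))\ge\cR^*+h$ for all these $i$, then
$\cR(W(t))\le\cR(W(t'))+h-\kappa\sum_{t'\le i<t}\eta_i$;
\item[(b)] if $z_i\in\cS$ for all these $i$, then $\psi(z_t)\le\psi(z_{t'})+h-\kappa(s_t-s_{t'})$.
\end{enumerate}
\end{lemma}

This brings SGD close to $\cA$, but only to within a fixed tolerance. Exact alignment comes from a
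symmetry. Call a function \emph{invariant} if it is unchanged by $W_k\mapsto O_kW_kO_{k-1}^\top$
for all orthogonal $O_k$ with $O_0$ and $O_L$ the identities.

\begin{lemma}\label{lem:flat}
Let $u$ be a smooth invariant function that vanishes on $\cA$. Consider a compact set of $W$ with
$\operatorname{rank}P=K$, and suppose $u$ is defined near the segments from $W$ to $W-E$. On this
set $|u|\le C\mu$. If moreover $W_n\to W$ in this set, $\mu(W_n)>0$, and $u$ vanishes on the fiber
through $W$, then $u(W_n)/\mu(W_n)\to0$. Both statements persist when $u$ depends smoothly on a
parameter in a compact set.
\end{lemma}

By this lemma, every error term in the one-step expansion of $Q(z_t)$ is proportional to $Q(z_t)$.
A power of $Q(z_t)e^{cs_t}$ is therefore a supermartingale. The increments of $\|Z\|^2$ are also
proportional to $Q(z_t)$. This keeps the weights bounded, although nothing pulls $Z$ back.

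\subsection{Failure of alignment under general noise}

Consider the loss $\frac12(\langle w,x\rangle-y)^2$, with $w=P^\top$, on the six points
\begin{equation}\label{eq:data}
((1,1),4),\quad((1,1),-2),\quad((1,-1),2),\quad((1,-1),0),\quad((0,4),0),\quad((0,-4),0).
\end{equation}
The minimizer is $w^*=(1,0)$, and
\[
H=\frac13\begin{pmatrix}2&0\\0&18\end{pmatrix},\qquad
\Sigma=\frac13\begin{pmatrix}10&8\\8&10\end{pmatrix}.
\]

\begin{theorem}\label{thm:fail}
Let $L=2$ and $d_1\ge3$. Suppose $\cR(W(0))<\cR(0)$, and that $W_2(0)^\top$ and the two columns of
$W_1(0)$ are linearly independent. Run SGD on \eqref{eq:data} with $\eta_t=\eta_0/\sqrt{1+t}$. With
probability tending to $1$ as $\eta_0\to0$, the weights stay bounded and $\cR(W(t))\to\cR^*$, but
$\limsup_t\mu(W(t))>0$ and $W(t)$ does not converge.
\end{theorem}

Lemma~\ref{lem:split}, with $\Sigma$ in place of $H$, shows that every minimizer of the gradient
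variance $\tr(\Sigma\Theta)$ on $\cM$ is aligned. So in this example SGD does not converge to the
set of these minimizers. The cause is the antisymmetric part of $Y$ in Lemma~\ref{lem:drift}. It
vanishes when $\Sigma$ is a multiple of $H$, and here it makes the aligned equilibrium unstable.

\section{Summary and future directions}\label{sec:future}

When the risk has a finite minimizer and the noise is nearly well specified, SGD aligns the layers
of a deep linear network exponentially fast in $\sum_t\eta_t^2$. For general noise it need not.
Several questions remain.

\paragraph{The exact noise condition, and explicit constants.} Theorems~\ref{thm:main}
and~\ref{thm:fail} leave a gap. Is linear stability of the aligned equilibrium enough for global
alignment? It would also be useful to know how $\epsilon$, $c$ and $C$ scale with depth and width.

\paragraph{Rank deficiency and nonlinear interfaces.} If $P^*$ is rank deficient, $\Theta$ can
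degenerate on $\cM$, and the present analysis does not apply. Nor does it cover two layers that are
separated by an activation, since the reflection behind Lemma~\ref{lem:flat} is then unavailable.

\appendix

\section{Regarding Assumption~\ref{ass:init}}\label{app:init}

Write $r(W)=\|p(W)-p^*\|$. In all proofs, $c$ and $C$ are positive constants that may change from
line to line. We record three properties of gradient flow.

\paragraph{Boundedness.} The flow conserves $D_k=W_{k+1}^\top W_{k+1}-W_kW_k^\top$
\citep{ach18,dhl18}. Any set on which $p$ and all $D_k$ are bounded is itself bounded
(compare \citealp{bah22}). Otherwise, normalizing a divergent sequence gives a nonzero tuple of
matrices with all $D_k=0$ and $P=0$. But $D_k=0$ for all $k$ implies that all layers have the same
norm and that $PP^\top=(W_LW_L^\top)^L$, a contradiction.

\paragraph{Convergence.} Let $\mathcal P$ be a compact set of parameters on which
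$\operatorname{rank}P=K$, $F-\cR^*\ge cr^2$ and $\|\nabla F\|\ge cr$. For $g=(g_P,g_\theta)$, the
$W_k$ component of $X_g$ is $A_kg_PB_{k-1}^\top$, and the $\theta$ component is $g_\theta$. Since
$P^\top=W_1^\top A_1$, the $K$th singular value of $A_1$ is at least that of $P$ divided by
$\|W_1\|$. So on bounded subsets of $p^{-1}(\mathcal P)$,
\begin{equation}\label{eq:grad}
\Theta\succeq cI,\qquad cr\le\|\nabla\cR\|\le Cr .
\end{equation}
A trajectory that stays in $p^{-1}(\mathcal P)$ is bounded, so along it $\cR-\cR^*$ and $r$ decay
exponentially. It therefore converges to a point of $\cM$. Uniformly over bounded sets of starting
points $W$,
\begin{equation}\label{eq:length}
\int_0^\infty\|\nabla F\|\,d\tau\le Cr(W),\qquad\|W-\pi(W)\|\le Cr(W).
\end{equation}

This applies to every $W\in\cU$, because the risk does not increase. If $F$ is convex, it also
applies with $\mathcal P$ any sublevel set that contains no rank-deficient $P$. Indeed, convexity
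and $H\succ0$ give compactness and $F-\cR^*\ge cr^2$, and convexity gives
$r\|\nabla F\|\ge F-\cR^*$. Under the condition of \citet{jt19}, the risk is below $\cR(0)$ at all
positive times, so the same argument applies.

\paragraph{Tubes.} For compact $\cS\subset\cM$ and $0<\rho<\rho_0$, the tube
\[
\cT_\rho(\cS)=\{W\in\cU:\ \cR(W)\le\cR^*+\rho,\ \pi(W)\in\cS\}
\]
is closed and invariant under gradient flow. It is bounded because $W$ and $\pi(W)$ have the same
$D_k$. Hence it is compact.

\section{Omitted proofs from Section~\ref{sec:flow}}\label{app:flow}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Write $\psi$ also for $\psi\circ\pi$, and let $\chi=Dp\,\nabla\psi$, so that
$\langle\chi,g\rangle=X_g\psi$. Since $\psi$ is constant along gradient flow,
\begin{equation}\label{eq:first}
\langle\chi(W),\nabla F(p(W))\rangle=0\qquad\text{on }\cU.
\end{equation}
Differentiating at $z\in\cM$ along $X_g$ gives $\langle\chi(z),H\Theta g\rangle=0$. So $\chi(z)=0$.
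This is the first claim, and it shows that $D\psi[v]=D\psi[\mathrm{Proj}\,v]$ at $z$.

Let $v_i$ be an orthonormal eigenbasis of $H^{1/2}\Theta H^{1/2}$, with eigenvalues $\lambda_i>0$.
Put $\gamma_i=H^{1/2}v_i$ and $X_i=X_{\gamma_i}$. Then $H\Theta\gamma_i=\lambda_i\gamma_i$ and
$H=\sum_i\gamma_i\gamma_i^\top$. Writing $\Sigma=\sum_{i,j}\hat\Sigma_{ij}\gamma_i\gamma_j^\top$,
we obtain
\begin{equation}\label{eq:Y}
Y=\sum_{i,j}\hat\Sigma_{ij}\frac{\lambda_i}{\lambda_i+\lambda_j}\gamma_i\gamma_j^\top .
\end{equation}
Hence $Y+Y^\top=\Sigma$, and $Y$ is bounded independently of $z$.

Both factors in \eqref{eq:first} vanish at $z$. Its second derivative along $X_i$ and $X_j$ is
therefore $\lambda_iX_jX_i\psi+\lambda_jX_iX_j\psi=0$. Substituting
$X_jX_i\psi=D^2\psi[X_i,X_j]+D\psi[DX_iX_j]$ gives
\[
D^2\psi[X_i,X_j]=-\frac{\lambda_iD\psi[DX_iX_j]+\lambda_jD\psi[DX_jX_i]}{\lambda_i+\lambda_j}.
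\]
Multiplying by $\hat\Sigma_{ij}/2$ and summing proves the second claim. If $\Sigma=H$, then
$\hat\Sigma=I$. Each $X_i$ is a gradient field, so $DX_iX_i=\frac12\nabla\|X_i\|^2$, and
$\sum_i\|X_i\|^2=\Phi$. This gives $b_H=-\frac14\nabla\Phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\gamma$ be a random $K\times d_0$ matrix whose second moment is the $P$ block of $H$. Put
$\cH(M,M')=\Ex\tr(\gamma^\top M\gamma M')$. Since $H\succ0$, for positive semidefinite $M,M'$,
\begin{equation}\label{eq:H}
c\tr M\tr M'\le\cH(M,M')\le C\tr M\tr M'.
\end{equation}
Up to a constant coming from $\theta$, we have $\Phi=\sum_{k=1}^L\cH(G_k,B_{k-1}^\top B_{k-1})$.

Let $N_k=(I-\Pi_k)B_k$, so $N_0=0$. For $k\ge1$, the identity $A_k^\top B_k=P$ gives
$\Pi_kB_k=A_kG_k^{-1}P$. Therefore
\begin{equation}\label{eq:N}
B_k^\top B_k=P^\top G_k^{-1}P+N_k^\top N_k,\qquad N_k=E_k\Pi_{k-1}B_{k-1}+Z_kN_{k-1}.
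\end{equation}
So $\Phi=\mathrm{const}+\Phi_0(G)+Q$, where $G_L=I$ and
\[
\Phi_0(G)=\cH(G_1,I)+\sum_{k=2}^L\cH(G_k,P^{*\top}G_{k-1}^{-1}P^*),\qquad
Q=\sum_{k=2}^L\cH(G_k,N_{k-1}^\top N_{k-1}).
\]

On a sublevel set of $\Phi_0$, \eqref{eq:H} bounds $\tr G_1$ and each $\tr G_k\tr G_{k-1}^{-1}$.
Induction upward from $k=1$ bounds every $G_k$. Induction downward from $k=L$ bounds every
$G_k^{-1}$. Thus the sublevel sets are compact.

Uniqueness follows from a convexity argument in the manner of \citet{kn79}. Any two tuples are
joined by a curve $G_k(\tau)=G_k^{1/2}e^{\tau\xi_k}G_k^{1/2}$ with $\xi_k$ symmetric. Let $a_{ki}$
be the eigenvalues of $\xi_k$, and $a_{Li}=0$. Expanding in eigenvectors gives
\[
\Phi_0(G(\tau))=\sum_ic_ie^{\tau a_{1i}}+\sum_{k=2}^L\sum_{i,j}c_{kij}e^{\tau(a_{ki}-a_{k-1,j})}.
\]
All coefficients are positive, by \eqref{eq:H} and $\operatorname{rank}P^*=K$. The second
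derivative is therefore positive unless every exponent vanishes, which forces $\xi=0$. So $\Phi_0$
has a unique critical point $G^*$, and it is a nondegenerate minimum. Put
$\Gamma=\Phi_0-\Phi_0(G^*)$. The values $\Gamma=Q=0$ are attained by the width-$K$ network with
$A_k=(G_k^*)^{1/2}$, padded with zeros. Hence $\Psi=\Gamma+Q$.

By \eqref{eq:N}, the $N_k$ are linear in $E$ on a fiber, so $Q$ is quadratic there. Now restrict to
$\{\Psi\le\ell\}$, where all $G_k^{\pm1}$ are bounded. Then $\|N_k\|\le C\sqrt Q$ for $k<L$. We have
$E_1=N_1$, $E_L=0$, and
\[
E_kA_{k-1}G_{k-1}^{-1}P^*=N_k-Z_kN_{k-1}\qquad(1<k<L).
\]
The matrix multiplying $E_k=E_k\Pi_{k-1}$ has the same range as $\Pi_{k-1}$, and its $K$th singular
value is at least $c$. This gives the bound on $E$, and with it the positive definiteness of $Q$.
The bound on $T$ follows from $T_k^\top A_k=A_{k-1}$ and $T_k=\Pi_kT_k$.
\end{proof}

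For least squares, $\cH(M,M')=\tr M\tr(\Sigma_xM')$. Stationarity of $\Phi_0$ in $G_k$ then says
that $G_k^{-1}P^*\Sigma_xP^{*\top}G_k^{-1}$ is a multiple of $I$. This is the formula stated after
Theorem~\ref{thm:flow}.

\begin{proof}[Proof of Lemma~\ref{lem:pl}]
The line $z+\tau E$ lies in $\cM$. Along it $\Gamma$ is constant and $Q$ is multiplied by
$(1+\tau)^2$. Hence
\begin{equation}\label{eq:euler}
\langle\nabla\Psi,E\rangle=\langle\nabla Q,E\rangle=2Q .
\end{equation}
Lemma~\ref{lem:split} then gives $\sqrt Q\le C(1+\|z\|)\|\nabla\Psi\|$.

Given symmetric $K\times K$ matrices $\xi_k$ with $\|\xi\|=1$, put
$S_k=\frac12A_kG_k^{-1/2}\xi_kG_k^{-1/2}A_k^\top$, and $S_0=S_L=0$. The curve
$e^{-\tau S_k}W_ke^{\tau S_{k-1}}$ lies in $\cM$ and has initial speed at most $C\|z\|$. It fixes
every $N_k$ and moves $G_k$ along $G_k^{1/2}e^{\tau\xi_k}G_k^{1/2}$. So the derivative of $Q$ along
it is at most $Q$ in absolute value. The derivative of $\Gamma$ is therefore at most
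$C\|z\|\|\nabla\Psi\|+Q$ in absolute value.

The only critical point of $\Gamma$ is a nondegenerate minimum. So on a compact sublevel set, the
largest such derivative is at least $c\sqrt\Gamma$. Since $Q\le\sqrt\ell\sqrt Q$, the first claim
follows.

Finally, $\|\nabla\ln(1+\|z\|^2)\|\le4/(1+\|z\|)$. Where $\alpha\le\Psi\le\ell$ and $\Psi>0$,
\[
\langle\nabla\psi_\alpha,\nabla\Psi\rangle
\ge\|\nabla\Psi\|\left(\frac{6C_\ell\|\nabla\Psi\|}{\sqrt{2\Psi}}-\frac4{1+\|z\|}\right)
\ge\frac{(3\sqrt2-4)\|\nabla\Psi\|}{1+\|z\|}>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Take $\ell=\Psi(z(0))$. Both $\Psi$ and $\psi_0$ are nonincreasing, so the trajectory is bounded.
Then $\|\nabla\Psi\|\ge c\sqrt\Psi$ along it. Hence $\Psi$ decays exponentially, and
$\|\dot z\|\le-C\frac d{d\tau}\sqrt\Psi$. So $z$ converges exponentially fast to a point with
$\Gamma=Q=0$.
\end{proof}

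\section{Omitted proofs from Section~\ref{sec:sgd}}\label{app:sgd}

We use Ville's inequality: a nonnegative supermartingale ever exceeds $\lambda$ times its initial
value with probability at most $1/\lambda$. We write $\Ex_t$ for expectation given the past up to
time $t$.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Suppose that, for as long as some adapted condition holds, a process $y_t$ satisfies
\begin{equation}\label{eq:drift}
|y_{t+1}-y_t|\le a_t,\qquad\Ex_t[y_{t+1}-y_t]\le-a'_t-\kappa'a_t^2/\eta_t,
\end{equation}
with adapted $a_t,a'_t\ge0$. Put $\lambda=\kappa'/\eta_{t'}\le\kappa'/\eta_t$. By Hoeffding's
lemma, $\exp\bigl(\lambda(y_t-y_{t'}+\sum_{t'\le i<t}a'_i)\bigr)$, stopped when the condition fails,
is a supermartingale. So $y_t-y_{t'}+\sum_ia'_i$ ever exceeds $h/2$ with probability at most
$e^{-\lambda h/2}$. It remains to verify \eqref{eq:drift}.

For $W(t)\in\cT$ and small $\eta=\eta_t$, Taylor's theorem and \eqref{eq:grad} show that the
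increment of the risk satisfies
\begin{equation}\label{eq:risk}
|\Delta\cR|\le C\eta(r+\eta),\qquad\Ex_t\Delta\cR\le-c\eta r^2+C\eta^2 .
\end{equation}
In case (a), $r$ is bounded below. So \eqref{eq:drift} holds for $y_t=\cR(W(t))$, with $a_t$ and
$a'_t$ proportional to $\eta_t$.

In case (b), let $b\psi\le-4m<0$ on $\cS$. The first-order term $-\eta X_{g_t}(\psi\circ\pi)$ has
mean zero by \eqref{eq:first}. It is $O(\eta r)$ by Lemma~\ref{lem:drift} and \eqref{eq:length}.
For the same two reasons, the second-order term has mean $\eta^2(b\psi(z_t)+O(r))$.

Take $y_t=\psi(z_t)+\nu(\cR(W(t))-\cR^*)$. Choose $\nu>0$ with $\nu\rho_0\le h/2$ and $\nu C\le m$,
for the constant $C$ in \eqref{eq:risk}. Bound the $O(r)$ error by $m+Cr^2$. For small $\eta$,
\[
|\Delta y|\le C\eta(r+\eta),\qquad\Ex_t\Delta y\le-m\eta^2-c\nu\eta r^2 .
\]
So \eqref{eq:drift} holds with $a_t=C\eta(r+\eta)$, $a'_t=m\eta^2/2$ and small $\kappa'$. Since
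$0\le y_t-\psi(z_t)\le h/2$, part (b) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
The reflections $O_k=2\Pi_k-I$ fix $T$ and $Z$ and send $E$ to $-E$. So $\tau\mapsto u(W-E+\tau E)$
is even near $0$. It vanishes at $0$, because $W-E\in\cA$. With $\hat E=E/\|E\|$, Taylor's formula
gives
\[
u(W)=\mu(W)\int_0^1\tau\,D^2u(W-\tau E)[\hat E,\hat E]\,d\tau .
\]
The integral is bounded on the compact set. If $W_n\to W$, every limit point of the corresponding
unit vectors $\hat E$ is parallel to the fiber through $W$, since the $\Pi_k$ are continuous. If $u$
vanishes on that fiber, the integral therefore tends to $0$. A parameter in a compact set changes
neither argument.
\end{proof}

The orthogonal changes of basis are isometries that preserve $p$. They therefore commute with
$X_g$, $\pi$ and $b_\Sigma$. The functions $\mu$, $\Gamma$, $Q$ and $\beta:=\|Z\|^2$ are invariant.
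Hence so is every function to which Lemma~\ref{lem:flat} is applied below.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[(a)] If $W\in\cA\cap\cU$ and $v$ is small, then $\pi(W-X_v(W))$ lies in $\cA$ and has the
same $Z$ as $W$.
\item[(b)] On each tube, $\mu(W)$, $\mu(\pi(W))$ and $Q(\pi(W))$ agree up to constant factors.
\item[(c)] If some hidden width exceeds $K$, the initializations with $z_\infty\in\cA$ form a null
set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the projections $\Pi_k$ of $W$. Consider the affine space in which only the blocks $T_k$
and $\theta$ vary. On it, the ranges of $A_k$ and $B_k$ lie in that of $\Pi_k$. So every $X_v$ is
tangent to this space, and both the step and gradient flow stay in it. Its points with
$\operatorname{rank}P=K$ are aligned and have the same projections and the same $Z$.

(b) The derivative $X_g\mu$ vanishes on $\cA$, where $\mu$ is minimal. By Lemma~\ref{lem:flat},
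$|\dot\mu|\le C\|\nabla F\|\mu$ along gradient flow. Now \eqref{eq:length} compares $\mu(W)$ with
$\mu(\pi(W))$. Lemma~\ref{lem:split} compares $\mu$ with $Q$ on compact subsets of $\cM$.

(c) The function $\mu$ is analytic where $\operatorname{rank}P=K$, and it vanishes at only one point
of each fiber. The fibers have positive dimension, so $\cA$ is null. By (b), a trajectory with
limit in $\cA$ lies in $\cA$ at some integer time. Finite-time flow maps are local diffeomorphisms,
so the preimages of $\cA$ are null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Shrinking $c$ in Assumption~\ref{ass:step} makes $\eta_0$ as small as we wish. It does the same for
$\sum_te^{-\kappa/\eta_t}$, for any given $\kappa$. We discard five events, each of probability at
most $\delta/5$.

\emph{Step 1: choice of $\epsilon$.} Let $\mathcal Z=\{z\in\cM:\|z-z_\infty\|\le1\}$. Put
$\ell=1+\max_{\mathcal Z}\Psi$, $\ell'=1+\max_{\mathcal Z}\psi_1$ and $\beta_0=e^{\ell'}$. For
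$\alpha\in(0,\frac12]$, define the subsets of $\cM$
\[
\cS=\{\alpha\le\Psi\le\ell,\ \psi_\alpha\le\ell'\},\qquad
\cN=\{\Psi\le2\alpha,\ \beta\le\beta_0+2\}.
\]
The first is compact because $\psi_\alpha\le\ell'$ implies $\|z\|^2\le\beta_0$. The second is
compact by Lemma~\ref{lem:split}.

We need three estimates on the largest $\cN$, the one with $\alpha=\frac12$.
\begin{itemize}
\item By \eqref{eq:euler} and Lemma~\ref{lem:split}, $\|\nabla Q\|^2\ge16mQ$ for some $m>0$.
\item The function $\langle\nabla Q,\nabla\Gamma\rangle$ vanishes on $\cA$. It also vanishes on
$\{\Gamma=0\}$, which is a union of fibers. By Lemma~\ref{lem:flat} it is $o(Q)$ as $\Gamma\to0$.
\item For any symmetric $\Sigma'$, the functions $b_{\Sigma'}Q$ and $b_{\Sigma'}\beta$ vanish on
$\cA$, by Lemmas~\ref{lem:drift} and~\ref{lem:compare}(a). They are linear in $\Sigma'$. By
Lemma~\ref{lem:flat}, both are at most $M\|\Sigma'\|Q$ in absolute value, for some $M$.
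\end{itemize}
Put $M'=M(\|H\|+1)$. Recall that
$b_HQ=-\frac14\|\nabla Q\|^2-\frac14\langle\nabla Q,\nabla\Gamma\rangle$. Fix $\alpha$ so small
that $b_HQ\le-3mQ$ on $\cN$ and $8M'\alpha\le m$. By Lemma~\ref{lem:pl} and compactness, we can then
fix $\epsilon\le\min\{1,m/M\}$ such that Assumption~\ref{ass:noise} implies
\begin{gather}
b\Psi<0\ \text{ on }(\cS\cup\cN)\cap\{\Psi\ge\alpha\},\qquad b\psi_\alpha<0\ \text{ on }\cS,
\label{eq:global}\\
bQ\le-2m\sigma^2Q\quad\text{and}\quad|b\beta|\le M'\sigma^2Q\quad\text{on }\cN.\label{eq:local}
\end{gather}

Setting $p^*=p(z)$, every function in this step is jointly smooth in $(z,H)$, for
$\operatorname{rank}P=K$ and $H\succ0$. For $G^*$ this is the implicit function theorem, and for
$b_{\Sigma'}$ it is the formula in Lemma~\ref{lem:drift}. Each constant comes from compactness or
from bounds on the singular values of $H$ and $P^*$. Hence $\epsilon$ is locally uniform in
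$(z_\infty,H)$.

\emph{Step 2: one-step expansions.} Let $\cT=\cT_\rho(\cS\cup\cN)$, with $\rho\le\min\{\delta,
\rho_0/2\}$ to be chosen, and let $V_t=Q(z_t)$. For $\varphi\in\{Q,\beta\}$, consider
$\varphi(\pi(W-X_v(W)))-\varphi(\pi(W))$. By Lemma~\ref{lem:compare}(a), this function vanishes on
$\cA$, and so do its derivatives in $v$. Expand it to third order at $v=0$, put $v=\eta_tg_t$, and
apply Lemmas~\ref{lem:flat} and~\ref{lem:compare}(b). For $W(t)\in\cT$ we obtain
\begin{equation}\label{eq:expand}
\varphi(z_{t+1})-\varphi(z_t)=\eta_tI_t+\eta_t^2I'_t+O(\eta_t^3V_t),\qquad|I'_t|\le CV_t,
\end{equation}
where $\Ex_tI_t=0$ by \eqref{eq:first}.

By Lemma~\ref{lem:drift}, the first derivative in $v$ vanishes on $\cM$. So does
$\Ex_tI'_t-b\varphi(z_t)$, viewed as a function of $W(t)$. Since $\cM$ is a union of fibers, the
second part of Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:omega}
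|I_t|\le\omega V_t,\qquad|\Ex_tI'_t-b\varphi(z_t)|\le\omega V_t,
\end{equation}
where $\omega=\omega(\rho)\to0$ as $\rho\to0$.

Fix an integer $q$ with $2^{-q}\le\delta/5$. Fix $\rho$ so small that
\[
q\omega\le m\sigma^2/4,\qquad\omega\le M'\sigma^2/2,\qquad32\alpha^2\omega^2\le m\sigma^2\delta/5 .
\]
Let $W(t)\in\cT_\rho(\cN)$, and let $\eta_0$ be small. By \eqref{eq:local}--\eqref{eq:omega},
\begin{equation}\label{eq:power}
\Ex_tV_{t+1}^q\le V_t^q\Bigl(1+q\eta_t^2\bigl(-2m\sigma^2+\omega+\tfrac12q\omega^2\bigr)
+C\eta_t^3\Bigr)\le V_t^qe^{-qm\sigma^2\eta_t^2},
\end{equation}
where we also assume $\omega\le1$. The increment of $\beta(z_t)$ satisfies
\begin{equation}\label{eq:bulk}
|\Ex_t\Delta\beta|\le2M'\sigma^2\eta_t^2V_t,\qquad|\Delta\beta|\le2\omega\eta_tV_t .
\end{equation}

\emph{Step 3: entering the tube.} Put $h=\min\{\rho,\alpha\}/4$. Choose a time $\tau_0$ at which
gradient flow from $W(0)$ lies in $\cU$ with risk below $\cR^*+h$. Let $t_0$ be the first $t$ with
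$\sum_{i<t}\eta_i\ge\tau_0$. The noise accumulated before $t_0$ has variance $O(\eta_0)$. By the
inequalities of Doob and Gr\"onwall, SGD follows gradient flow up to time $t_0$, uniformly in
probability as $\eta_0\to0$.

So, outside a first discarded event, the iterates up to $t_0$ are bounded, $W(t_0)\in\cU$,
\[
\cR(W(t_0))\le\cR^*+h,\qquad z_{t_0}\in\mathcal Z,\qquad V_{t_0}\ge Q(z_\infty)/2 .
\]
In particular $W(t_0)\in\cT$. If $t_0=\infty$, then $\sum_t\eta_t\le\tau_0$, and the theorem follows
from boundedness.

\emph{Step 4: approaching $\cA$.} Apply Lemma~\ref{lem:transfer} to both functions in
\eqref{eq:global} and to every $t'\ge t_0$. The union of the exceptional events is the second
discarded event. For small $\eta_0$, a step from $\cT$ stays in $\cU$ and changes $\cR$ and
$\Psi\circ\pi$ by at most $h$.

A maximal run of indices with $\cR\ge\cR^*+h$ thus starts with $\cR\le\cR^*+2h$. By part (a) of the
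lemma,
\begin{equation}\label{eq:confine}
\cR(W(t))\le\cR^*+3h\le\cR^*+\rho\qquad\text{whenever }W(t_0),\ldots,W(t-1)\in\cT .
\end{equation}
Let $t_1$ be the first $t\ge t_0$ with $\Psi(z_t)<\alpha$. By part (b), \eqref{eq:confine} and
induction, for $t_0\le t\le t_1$ we have
\[
\Psi(z_t)\le\ell-\kappa(s_t-s_{t_0}),\qquad\psi_\alpha(z_t)\le\ell',\qquad W(t)\in\cT .
\]
So $s_t\le C$ for these $t$. If $t_1<\infty$, then $V_{t_1}<\alpha$ and $\beta(z_{t_1})\le\beta_0$.

\emph{Step 5: geometric decay.} Let $t_2$ be the first $t\ge t_1$ with $W(t)\notin\cT_\rho(\cN)$.
By \eqref{eq:power} and Ville's inequality, outside a third event,
\begin{equation}\label{eq:decay}
V_t\le2\alpha e^{-m\sigma^2(s_t-s_{t_1})}\qquad(t_1\le t\le t_2).
\end{equation}
While \eqref{eq:decay} holds, $\sum_{t\ge t_1}\eta_t^2V_t\le4\alpha/(m\sigma^2)$, provided
$m\sigma^2\eta_0^2\le1$. By \eqref{eq:bulk}, the total drift of $\beta(z_t)$ is then at most
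$8M'\alpha/m\le1$. Stop its martingale part at $t_2$ or when \eqref{eq:decay} first fails. The
variance of this martingale is at most $32\alpha^2\omega^2/(m\sigma^2)\le\delta/5$. By Doob's
inequality it stays below $1$, outside a fourth event.

Suppose $t_2<\infty$. We have just shown that $\beta(z_{t_2})\le\beta_0+2$. Applying
Lemma~\ref{lem:transfer}(b) to the current run of indices with $\Psi\ge\alpha$ gives
$\Psi(z_{t_2})\le\alpha+2h\le2\alpha$. Together with \eqref{eq:confine}, this puts $W(t_2)$ in
$\cT_\rho(\cN)$, a contradiction.

So $W(t)\in\cT$ for all $t\ge t_0$, which proves the bounds on $\|W(t)\|$ and on the risk. The upper
bound on $\mu$ follows from \eqref{eq:decay} and Lemma~\ref{lem:compare}(b), because $s_t\le C$ up
to time $t_1$.

\emph{Step 6: the lower bound.} Let $z_\infty\notin\cA$. On $\cT$, \eqref{eq:expand} and
\eqref{eq:omega} give $V_{t+1}\ge V_t/2$ and $\Ex_tV_{t+1}^{-1}\le(1+C\eta_t^2)V_t^{-1}$. So
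$V_t^{-1}e^{-Cs_t}$, stopped on leaving $\cT$, is a supermartingale from time $t_0$. Outside a fifth
event, $V_t\ge ce^{-Cs_t}$ for all $t\ge t_0$. Lemma~\ref{lem:compare}(b) transfers this to $\mu$.

\emph{Step 7: the limit.} If $\eta_t\ln t\to0$, then $\sum_te^{-\kappa/\eta_t}<\infty$ for every
$\kappa>0$. By Borel--Cantelli, almost surely, for each $h=1/j$ the conclusions of
Lemma~\ref{lem:transfer} hold for all large $t'$.

Suppose also $s_t\to\infty$. By part (a), every late run of indices with $\cR\ge\cR^*+h$ ends, and
all later runs stay below $\cR^*+3h$. Hence $p(W(t))\to p^*$, and $\|W(t)-z_t\|\to0$ by
\eqref{eq:length}. If $\Sigma=\sigma^2H$, then $b\Psi<0$ on $\cN\cap\{\Psi\ge h\}$ for every $h>0$.
The same argument with part (b) gives $\Psi(z_t)\to0$. So $G\to G^*$ and $N_k\to0$, and
\eqref{eq:N} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
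For the population, $\Sigma=H\succ0$ at $w^*$. By the law of large numbers and convexity, with
probability tending to $1$ the empirical risk has a finite minimizer, so the sample is
nonseparable. In probability, this minimizer tends to $w^*$, and the empirical Hessian and gradient
covariance at it both tend to $H$.

With probability tending to $1$, the empirical risk of $W(0)$ is below $\ln2$, so
Assumption~\ref{ass:init} holds. The limit $z_\infty$ has the same $D_k$ as $W(0)$. By
Appendix~\ref{app:init} it lies in a fixed compact set on which $P\ne0$. Thus one $\epsilon$ serves
for all these samples, and Assumption~\ref{ass:noise} holds with $\sigma=1$ with probability tending
to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Stack the rows of $W_2$ and $W_1^\top$ into a $3\times d_1$ matrix, again called $W$. With
$a=\|W_2\|^2$,
\[
X_g(W)=S(g)W,\qquad S(g)=\begin{pmatrix}0&g^\top\\g&0\end{pmatrix},\qquad\Theta=aI+W_1^\top W_1 .
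\]
We have $S(e_i)S(e_j)=\diag(\delta_{ij},e_ie_j^\top)$, and the normal space of $\cM$ at $z$ consists
of the matrices $S(\lambda)z$. So Lemma~\ref{lem:drift} gives $b(z)=M(z)z$, where
\begin{equation}\label{eq:M}
M(z)=S(\lambda)-\diag(\tr Y,Y),\qquad\lambda=\Theta^{-1}\bigl((\tr Y)I+Y\bigr)w^*.
\end{equation}
This $\lambda$ is the one that keeps $w$ fixed.

\emph{Step 1: boundedness and risk convergence.} On $\cM$ we have $\Theta\succeq aI$, and
$\Theta\succeq w^*w^{*\top}/a$ by Cauchy--Schwarz. Hence
$\|\Theta^{-1}w^*\|^2\le w^{*\top}\Theta^{-1}w^*/a\le1$. Since $Y$ is bounded,
\[
b\|z\|^2=-a\tr\Sigma-\tr(\Sigma W_1^\top W_1)+4\langle\lambda,w^*\rangle\le-\tfrac23\|z\|^2+C .
\]
Choose $R>\|z_\infty\|^2+1$ such that this is negative on the shell $\{R\le\|z\|^2\le R+1\}$. Let
$\cT$ be the tube over $\{\|z\|^2\le R+1\}$, with $\rho=\rho_0/2$.

Now argue as in Steps 3, 4 and 7 of the proof of Theorem~\ref{thm:main}, applying
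Lemma~\ref{lem:transfer} to $\psi=\|z\|^2$ on the shell. With probability tending to $1$, the
iterates are bounded, lie in $\cT$ from time $t_0$ on, and satisfy $w(t)\to w^*$. On this event each
$I-\eta_tS(g_t)$ is invertible for small $\eta_0$, so $W(t)$ always has rank $3$. We work on this
event. All martingales below start at $t_0$ and are stopped on leaving $\cT$.

\emph{Step 2: alignment would determine the limit.} Suppose $\mu(W(t))\to0$. By \eqref{eq:N},
$W_1^\top W_1=e_1e_1^\top/a+o(1)$, with $a$ bounded away from $0$ and $\infty$. The imbalance
$a-\|W_1\|^2=a-1/a+o(1)$ has the exact increment $\eta_t^2(\|W_1g_t\|^2-a\|g_t\|^2)$. Its martingale
part converges, since $\sum_t\eta_t^4<\infty$. Its conditional mean is
\[
\eta_t^2\bigl(\tfrac{10}3(1/a-2a)+o(1)\bigr).
\]
The function $a-1/a$ is increasing, the function $1/a-2a$ is decreasing, and
$\sum_t\eta_t^2=\infty$. Hence $a\to1/\sqrt2$.

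In this limit $\Theta=\diag(3,1)/\sqrt2$, so $H\Theta$ is a multiple of $\diag(1,3)$. Then
\eqref{eq:Y} and \eqref{eq:M} give
\[
Y\to\frac13\begin{pmatrix}5&2\\6&5\end{pmatrix},\qquad
M(z_t)\to M_*=\frac13\begin{pmatrix}-10&5\sqrt2&6\sqrt2\\5\sqrt2&-5&-2\\6\sqrt2&-6&-5\end{pmatrix}.
\]
The characteristic polynomial of $3M_*$ is $x(x^2+20x-9)$. It has one positive root,
$\sqrt{109}-10$.

\emph{Step 3: a linear recursion for $z_t$.} Gradient flow multiplies $W$ on the left by the
solution of $\dot\Lambda=-S(\nabla F)\Lambda$ with $\Lambda(0)=I$. Apply Fact~\ref{fact:limit} to
the joint system for $(W,\Lambda)$. It gives $\pi(W)=\Lambda(W)W$ with $\Lambda$ smooth, and
$\det\Lambda=1$ because $S$ is traceless. So $z_t$ has rank $3$, and $z_{t+1}=U_tz_t$ with
\[
U_t=\Lambda(W(t+1))\bigl(I-\eta_tS(g_t)\bigr)\Lambda(W(t))^{-1}.
\]

Expand $U_t$ in $\eta_t$ and compare with the expansion of $\pi$. Matrices of rank $3$ are dense in
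$\cU$, and also in $\cM$, as one sees by moving along fibers. So the right factor $z$ can be
cancelled. By \eqref{eq:first} and Lemma~\ref{lem:drift}, the first-order coefficient has mean zero
and vanishes on $\cM$. The second-order coefficient has mean $M(z)$ on $\cM$. Therefore, with
$r_t=r(W(t))$,
\[
U_t=I+\eta_t^2\bigl(M(z_t)+O(r_t+\eta_t)\bigr)+\Xi_t,\qquad
\Ex_t\Xi_t=0,\qquad\|\Xi_t\|\le C\eta_t(r_t+\eta_t).
\]
Multiply the second bound in \eqref{eq:risk} by $\eta_t$ and sum by parts. This gives
$\Ex\sum_t\eta_t^2r_t^2\le C(1+\sum_t\eta_t^3)<\infty$. Hence $\Ex\sum_t\|\Xi_t\|^2<\infty$.

\emph{Step 4: contradiction.} Split time into deterministic windows over which the increase of $s_t$
tends to $1$. Let $\hat U_t$ be the product of the $U_i$ with $i<t$ in the current window. For any
fixed $C_0$, the martingale $\sum_t\Xi_t\hat U_t\mathbf 1[\|\hat U_t\|\le C_0]$ is bounded in $L^2$.
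So it converges almost surely, and its partial sums within a window tend to $0$.

Take $C_0$ larger than $1+\sup_{0\le\tau\le2}\|e^{\tau M_*}\|$. Where $\mu(W(t))\to0$, the discrete
Gr\"onwall inequality shows that the truncation is eventually inactive. It also shows that the
products over whole windows converge to $e^{M_*}$.

The matrix $e^{M_*}$ has a simple dominant eigenvalue greater than $1$. Consider a narrow cone
around its eigenvector. Every matrix close enough to $e^{M_*}$ maps this cone into itself and
expands its vectors by a fixed factor. At the start of a late window $z_t$ has rank $3$, so $z_tv$
is a nonzero vector in the cone for some $v$. Then $\|z_tv\|$ is unbounded, contrary to Step 1. So
almost surely on our event, $\mu(W(t))$ does not tend to $0$.

Finally, suppose $W(t)$ converges. The increment of $D_1=W_2^\top W_2-W_1W_1^\top$ is
\[
\eta_t^2\bigl(W_1g_tg_t^\top W_1^\top-\|g_t\|^2W_2^\top W_2\bigr).
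\]
Its martingale part converges and $\sum_t\eta_t^2=\infty$. So the limit satisfies
$W_1\Sigma W_1^\top=(\tr\Sigma)W_2^\top W_2$. Since $\Sigma\succ0$, the limit is aligned, which we
have just excluded.
\end{proof}

\end{document}
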